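\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setQ}{\mathcal{Q}}
\newcommand{\setR}{\mathcal{R}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Which adversarial attacks are inevitable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isoperimetric inequalities show that diffuse image classes cannot be protected against small $\ell_p$ perturbations. Many attacks are constrained in other ways, for example to a few patches or a few elements of a dictionary. We characterize the fundamental limit of robustness for all such threat models at once. The limit is governed by one number: the cost of the cheapest blend of the images in a class, maximized over classes of a given volume. On the $n$-dimensional cube, this number gives the limit to within a factor $O(\log^3 n)$ for every subadditive cost that is monotone in each pixel. On the sphere, apart from a remainder of norm $n^{-10}$, it gives the limit to within $n^{o(1)}$ for every symmetric subadditive cost that does not grow when a perturbation is scaled down. Thus two mirror-image convex sets nearly solve the isoperimetric problem in each of these metrics, however far from convex the metric balls may be.
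\end{abstract}

\section{Introduction}

\citet{shafahi} proved that no classifier can protect a sufficiently diffuse image class against small $\ell_p$ perturbations. They closed by observing that inevitability depends on how perturbations are measured. This dependence matters, because an attacker need not use an $\ell_p$-norm. The attacker may paste patches \citep{brown}, overwrite a structured set of pixels, or add a few textures from a dictionary. Each choice poses a new isoperimetric problem. This paper takes up the general question: For which threat models are adversarial examples inevitable?

The answer is a single geometric quantity. Center the pixel values so that the origin is the gray image, and view every image as a perturbation of gray. Take a set of images that fills a $1/U$ fraction of the space, form all of their blends (convex combinations), and find the blend that costs the attacker least. Let $\Lambda(U)$ be the largest value this least cost can have. On the other side, let $\epsilon^*(U)$ be the largest attack budget that a classifier can withstand, on at least half of every class, for some problem with class densities at most $U$. On the cube we prove
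\begin{equation}\label{headline}
\tfrac12\,\Lambda(U)\;\le\;\epsilon^*(U)\;\le\;C(\log n)^3\,\Lambda(U)
\end{equation}
for every subadditive cost that is monotone in each pixel (Section \ref{cube}). On the sphere we remove the monotonicity assumption, at the price of a factor $n^{o(1)}$ and a tiny remainder in the perturbation (Section \ref{sphere}).

For a concrete case, fix any family of pixel masks, and let the attacker overwrite the pixels under one mask. There are two possibilities. If some convex set of volume fraction at least $1/U$ contains no image that is gray outside a union of two masks, then a problem with densities at most $U$ has a perfectly robust classifier. If there is no such convex set, then $O(\log^3 n)$ masks defeat every classifier on every such problem. The second conclusion is the substantial one, since it passes from convex classes to arbitrary classes.

\subsection{Background: From norms to threat models}

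Limits on robustness were derived from concentration of measure by \citet{gilmer}, \citet{fawzi}, \citet{shafahi}, \citet{mahloujifar}, \citet{dohmatob} and \citet{dai}. These arguments take a concentration inequality for the chosen metric as their input. When the metric is a norm, one can compare it with the Euclidean norm. When it counts pixels, one can use the inequalities of \citet{talagrand95} or the couplings of \citet{marton}. For a fixed pair of class distributions, \citet{bhagoji} and \citet{pydi} express the optimal robust error as an optimal transport cost, which remains to be evaluated. To our knowledge, no earlier result identifies nearly extremal classes for a general nonconvex threat model.

The closest geometric work concerns Talagrand's convexity problem. \citet{hua} proved that a dilate of $\setA+\setA+\setA$ contains a large convex set whenever $\setA$ has large Gaussian measure. Robustness concerns a difference $\setB-\setA$ of only two sets, both possibly very small, and the dimension-free statement fails for two summands \citep{talagrandconvex}. We get around this by letting the attacker take several steps, and we do not use the three-summand theorem.

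Several ingredients are borrowed. The minimax passage from convex sets to subgaussian distributions is due to \citet{dadush}; see \citet{ercan} for a sharp form. Stein kernels were obtained from Poincar\'e inequalities by \citet{courtade} and iterated by \citet{fathi}. Our splitting of a distribution into pure pieces is in the spirit of \citet{austin} and \citet{eldan}, and uses the link between entropy envelopes and maximal correlation described by \citet{anantharam}. Our moment bound on the cube is a form of dependent random choice \citep{fox}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The symbols $|v|$, $v_+$, $u\wedge v$ and $u\le v$ are applied coordinate by coordinate. The standard Gaussian measure on $\reals^n$ is $\gamma$, and $g$ is a sample from it, independent of everything else. Relative entropy is denoted $\KL$. The letter $C$ denotes an absolute constant that may change between uses. Throughout, $n$ exceeds an absolute constant, and $U$ and $R$ satisfy
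\[
R=\tfrac16\sqrt{\log U},\qquad R\ge 8,\qquad U\le e^n .
\]
We use the minimax theorem in the following form \citep{sion}. If $f(x,y)$ is affine in each variable, $y$ ranges over a convex set, and $x$ ranges over a compact convex set on which each $f(\cdot,y)$ is continuous, then $\min_x\sup_y f=\sup_y\min_x f$.

\section{Problem setup}

Data lie in a space $\Omega$, which is either the unit sphere in $\reals^n$ or the cube $[-1,1]^n$, with uniform probability measure $\mu$. There are at least two classes. Class $c$ has a density with respect to $\mu$ that is bounded by $U_c$. A classifier is a Borel function $\setC$ from $\Omega$ to the labels, and $f_c=\mu\{\setC=c\}$. At least one class has $f_c\le\frac12$.

\begin{definition}
A \emph{threat model} is a lower semicontinuous cost $N:\reals^n\to[0,\infty]$ with
\[
N(0)=0,\qquad N(u+v)\le N(u)+N(v),\qquad N(tv)\le N(v)\ \text{ for } |t|\le1 .
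\]
It is \emph{pixelwise} if $N(u)\le N(v)$ whenever $|u|\le|v|$.
\end{definition}

Pixelwise examples include $\|v\|_p$ for $p\ge1$, $\|v\|_p^p$ for $0<p<1$, and the number of masks from any given family needed to cover the support of $v$. Other examples are the rank of $v$ as a matrix and the number of frequencies it uses. Any compact set of perturbations that is closed under multiplication by $[-1,1]$ defines a threat model, by counting how many of its elements are needed to sum to $v$.

\begin{definition}
A point $x$ from class $c$ has an \emph{$\epsilon$-adversarial example} if $\setC(x+v)\ne c$ for some $v$ with $N(v)\le\epsilon$. On the cube we require $x+v\in\Omega$. On the sphere we require $x+v\neq0$, and the classifier sees $(x+v)/\|x+v\|$.
\end{definition}

Misclassified points are included in this definition, with $v=0$.

\begin{definition}
The \emph{blend cost} of a threat model is
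\[
\Lambda=\Lambda(U)=\sup\Big\{\min_{v\in\setQ}N(v)\ :\ \setQ\subset\reals^n\text{ compact and convex},\ \mu(\setQ\cap\Omega)\ge1/U\Big\}.
\]
\end{definition}

Our upper bounds assume $\Lambda<\infty$. The lower bound in (\ref{headline}) is elementary.

\begin{lemma}[Convex classes are robust]\label{defense}
Let $\epsilon<\Lambda/2$. On either space there is a two-class problem with $U_1=U_2\le U$, and a classifier for it, such that no point of either class has an $\epsilon$-adversarial example.
\end{lemma}

\begin{proof}
Choose $\setQ$ as in the definition with $\min_\setQ N>2\epsilon$. Let the two classes be uniform on $\setA=\setQ\cap\Omega$ and on $-\setA$. Let $\setR\subset\Omega$ be the set of points reachable from $\setA$ at cost at most $\epsilon$. This set is $\sigma$-compact, and the points reachable from $-\setA$ form $-\setR$. Label $\setR$ as class 1 and its complement as class 2.

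It suffices to show that $\setR$ and $-\setR$ are disjoint. Otherwise $x+v=-\lambda(x'+v')$ with $x,x'\in\setA$, $\lambda>0$ and $N(v),N(v')\le\epsilon$. Then the point
\[
\frac{x+\lambda x'}{1+\lambda}=-\frac{v+\lambda v'}{1+\lambda}
\]
lies in $\setQ$ and costs at most $2\epsilon$, a contradiction.
\end{proof}

\section{The general case: any threat model on the sphere}\label{sphere}

We now show that the classes in Lemma \ref{defense} are nearly the most robust ones. It is convenient to work first in Gaussian space.

\begin{definition}
A \emph{step set} is a compact set $K\subset[-n,n]^n$ with $tK\subset K$ for $|t|\le1$. It \emph{passes convex tests} if
\begin{equation}\label{test}
\min_{v\in K}\phi(v)\le2\,\E\phi(w+g)
\end{equation}
for every convex $\phi:\reals^n\to[0,\infty)$ and every $\|w\|\le R$. It \emph{imitates shifts} if, for every $\|w\|\le R$, some random vector $v\in K$ satisfies
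\begin{equation}\label{subg}
\E e^{\ip{u}{v-w}}\le2e^{\|u\|^2/2}\qquad\text{for all }u\in\reals^n.
\end{equation}
\end{definition}

\begin{lemma}\label{minimax}
A step set that passes convex tests imitates shifts.
\end{lemma}

\begin{proof}
Let $\phi$ be a finite convex combination of the functions $x\mapsto\exp(\ip{u}{x-w}-\|u\|^2/2)$. Then $\E\phi(w+g)=1$, so $\min_K\phi\le2$. Apply the minimax theorem to these $\phi$ and the weakly compact set of probability measures on $K$.
\end{proof}

The next result is the core of the paper. It is proved in Appendices \ref{shiftApp} and \ref{generalApp}.

\begin{lemma}[Isoperimetric inequality for arbitrary steps]\label{iso}
Let $K$ imitate shifts, and let $L=\exp(C\sqrt{\log n\log\log n})$. If $1\le k\le n^2$ and $\gamma(\setA),\gamma(\setB)\ge e^{-k^2R^2}$, then there are $x\in\setA$ and $y\in\setB$ with
\begin{equation}\label{path}
y-x=v_1+\dots+v_j+u,\qquad j\le kL,\quad v_1,\dots,v_j\in K,\quad\|u\|<n^{-10}.
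\end{equation}
\end{lemma}

Condition (\ref{subg}) says that an allowed step looks like the shift $w$ plus noise. The difficulty is that the noise can have norm $\sqrt n$, and a nonlinear classifier can detect it and respond to it. We add several copies of the step with different weights, chosen so that the mean of the sum moves while its higher cumulants stay fixed up to high order. This works when the step, once smoothed, satisfies a Poincar\'e inequality. A general step is split into pieces with that property, and the argument is repeated on the means of the pieces.

\begin{theorem}[Adversarial examples in any threat model]\label{sphereThm}
Let $N$ be a threat model on the sphere, and let $L=\exp(C\sqrt{\log n\log\log n})$. Take any classification problem, any classifier $\setC$, a class $c$ with $f_c\le\frac12$, and $1\le k\le n$. Draw $x$ from class $c$. With probability at least
\[
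1-U_c\,U^{-k^2},
\]
there are $v$ and $u$ such that $\setC(x+v+u)\ne c$, $N(v)\le kL\Lambda(U)$ and $\|u\|<n^{-10}$.
\end{theorem}

\begin{proof}
Let $K=\{3\sqrt n\,z:\|z\|\le1,\ N(z)\le\Lambda\}$, which is a step set. We check (\ref{test}). Given $\phi$ and $w$, put
\[
\setQ=\{x:\phi(x)\le2\E\phi(w+g),\ \|x\|\le3\sqrt n\}.
\]
Since $\E\|w+g\|^2\le2n$, Markov's inequality gives $\Pr[w+g\in\setQ]\ge\frac12-\frac29>\frac14$. The density of $w+g$ with respect to $\gamma$ has second moment $e^{\|w\|^2}$. Cauchy--Schwarz therefore gives $\gamma(\setQ)\ge e^{-R^2}/16>1/U$. Passing to polar coordinates, we find $0<r\le3\sqrt n$ with $\mu(\Omega\cap\setQ/r)\ge1/U$. By the definition of $\Lambda$, the intersection of $\setQ/r$ with the unit ball contains a point $z$ with $N(z)\le\Lambda$. Then $rz\in K\cap\setQ$, which proves (\ref{test}).

Let $\setS\subset\Omega$ be the closed set of points for which no $v,u$ as in the theorem exist. It suffices to show $\mu(\setS)\le U^{-k^2}$. Suppose not, and define
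\[
\setA=\{rx:x\in\setS,\ r\ge\sqrt n/2\},\qquad\setB=\{y\ne0:\setC(y/\|y\|)\ne c\}.
\]
Both sets have Gaussian measure at least $\frac12U^{-k^2}\ge e^{-(7k)^2R^2}$. Lemmas \ref{minimax} and \ref{iso} give $rx\in\setA$ and $y\in\setB$ with $y=rx+v_1+\dots+v_j+u$ and $j\le7kL'$, where $L'$ is the factor in Lemma \ref{iso}. Divide by $r$. Each $v_i/r$ costs at most $6\Lambda$, and $\|u/r\|<n^{-10}$. If $L\ge42L'$, this contradicts $x\in\setS$.
\end{proof}

When $U_c\le U$, the choice $k=2$ already gives probability $1-U^{-3}$. If all perturbations of norm $n^{-10}$ cost at most $\Lambda$, then $u$ can be absorbed into $v$.

Half-spaces cannot replace convex sets in this theorem. Let $N$ count nonzero coordinates. Every half-space contains a vector of cost at most 1. However, the convex set $\{x:\sum_ix_i\ge1,\ \|x\|_\infty\le3\sqrt{(\log n)/n}\}$ covers a constant fraction of the sphere, and all its elements cost at least $\frac13\sqrt{n/\log n}$.

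\section{Can we do better on the cube?}\label{cube}

Pixelwise threat models allow a stronger result. Call a step set \emph{solid} if it contains $u$ whenever it contains some $v$ with $|u|\le|v|$.

\begin{lemma}[Isoperimetric inequality for solid steps]\label{solidIso}
If a solid step set passes convex tests, then the conclusion of Lemma \ref{iso} holds with $L=C\log^3n$.
\end{lemma}

The proof is in Appendix \ref{solidApp}. It shows that a nonnegative shift can be imitated by nonnegative steps, and that nonlinear tests then reveal little more about the step than linear tests do. Transferring the lemma to the cube (Appendix \ref{cubeApp}) gives a theorem with no remainder term.

\begin{theorem}[Pixelwise threat models on the cube]\label{cubeThm}
Let $N$ be a pixelwise threat model on the cube. Take any classification problem, any classifier, a class $c$ with $f_c\le\frac12$, and $1\le k\le n$. With probability at least $1-U_c\,U^{-k^2}$, a point drawn from class $c$ has an $\epsilon$-adversarial example with
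\[
\epsilon=Ck(\log n)^3\,\Lambda(U).
\]
\end{theorem}

Theorem \ref{cubeThm} with $k=2$, together with Lemma \ref{defense}, proves (\ref{headline}). \citet{shafahi} relied on algebraic inequalities because no extremal shape was available on the cube. The theorem supplies a nearly extremal one in every pixelwise metric, namely a convex set and its reflection through gray.

\section{What does this say about masks and dictionaries?}

We illustrate both sides of the characterization. Proofs are in Appendix \ref{exampleApp}.

\begin{corollary}[Masks]\label{masks}
On the cube, fix $M\ge2$ masks of at most $s$ pixels each. Let $N(v)$ be the number of masks needed to cover the support of $v$. Then
\[
\Lambda(U)\ge\frac1C\min\Big\{\frac ns,\ \sqrt{\frac{n\log U}{s\log M}}\Big\}.
\]
\end{corollary}

An attack with $j$ masks has area at most $js$ and description length $j\log M$. Unless this area is a constant fraction of the image, the attack can be inevitable only if the product of the two is of order $n\log U$ or more. The convex class in the proof consists of images whose linear score remains large after any $j$ masks are deleted. This is the principle behind masking defenses such as that of \citet{xiang}.

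\begin{corollary}[Dictionaries]\label{dictionary}
Let $\mathcal D=-\mathcal D$ be a finite spanning set of vectors of norm at most 1, and let $r$ be the radius of the largest centered ball in its convex hull. On the sphere, let $N(v)$ be the least number of terms $td/\sqrt n$, with $d\in\mathcal D$ and $|t|\le1$, that sum to $v$. Then $\Lambda(U)\ge\sqrt{\log U}/(Cr)$, and Theorem \ref{sphereThm} holds with $\sqrt{\log U}/r$ in place of $\Lambda(U)$.
\end{corollary}

The limit is therefore $\sqrt{\log U}/r$, up to $n^{o(1)}$ and the remainder $u$. No orthogonality or incoherence of the dictionary is needed.

\section{Discussion: What is left to the defender?}

\paragraph{Abstaining}
A ``don't know'' label does not avoid Theorem \ref{cubeThm}. Its proof shows that every set of measure at least $\frac12$ comes within $\epsilon$ of every set of measure greater than $U^{-k^2}$. So if $f_{c'}>U^{-k^2}$, more than half of the cube lies within $\epsilon$ of the label $c'$, and all but a $U^{-k^2}$ fraction lies within $2\epsilon$. A classifier that is correct on half of class $c'$ has $f_{c'}\ge1/(2U_{c'})$. When all $U_{c'}\le U$ and $k\ge2$, the attacker can therefore choose any such label as the target.

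\paragraph{Concentrated data}
As in the $\ell_p$ theory, the results assume only a density bound, and $\epsilon^*$ is the best case under that bound. A particular problem may be less robust. The theorems say nothing about classes with unbounded density.

\paragraph{The remaining gap}
We do not know the optimal factor in either theorem, and the constants have not been optimized. The factor matters when costs have a small range, as for the $\ell_\infty$-norm on the cube. For $\ell_p$-norms the specialized inequalities remain sharper.

\paragraph{Other attacks, and computation}
We do not cover costs that depend on the image, such as the size of a rotation, or non-pixelwise costs on the cube. The proofs also give no efficient way to find the perturbation.

\section{So...which attacks are inevitable?}

Up to the factors above, an attack is inevitable at density $U$ exactly when every convex set of measure at least $1/U$ contains one of the attacker's perturbations. If some such convex set avoids them, it yields a robust problem together with its mirror image. If none does, no other choice of data distribution or decision boundary can do much better.

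\appendix

\section{From shifts to arbitrary sets}\label{shiftApp}

This appendix reduces Lemmas \ref{iso} and \ref{solidIso} to a bound on the cost of shifting a Gaussian.

Fix a step set $K$. Call a Borel function $F:\reals^n\to[0,n^3]$ \emph{admissible} if $|F(x+v)-F(x)|\le1$ for all $x\in\reals^n$ and $v\in K$. For $s>0$ put
\[
F_s(x)=\E F(x+\sqrt s\,g),\qquad D_s(w)=\sup_{F\text{ admissible}}\ \sup_{|t|\le1}|F_s(tw)-F_s(0)|.
\]
If $F$ is admissible, so are $F_s$ and $x\mapsto F(b+tx)$ for any $b$ and $|t|\le1$. It follows that $|F_s(x+w)-F_s(x)|\le D_s(w)$ for all $x$. It also follows that $D_s$ is subadditive, nonincreasing in $s$, and at most 1 on $K$, and that
\begin{equation}\label{scale}
D_s(tw)\le\lceil|t|\rceil D_s(w)\quad(t\in\reals),\qquad D_1(w)\le D_s(\sqrt s\,w)\quad(s\ge1).
\end{equation}
The last inequality uses the admissible function $F(\cdot/\sqrt s)$. Bessel's inequality for the Hermite expansion of $F(x+\sqrt s\,\cdot)$ gives
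\begin{equation}\label{deriv}
\|\nabla^\ell F_s(x)\|\le n^3\sqrt{\ell!}\,s^{-\ell/2}.
\end{equation}
In particular $D_s(w)\le n^3\|w\|$ for $s\ge1$.

\begin{lemma}\label{reduction}
Suppose $D_1(w)\le L_0(1+\|w\|/R)$ for all $w$, where $1\le L_0\le\sqrt n$. Then the conclusion of Lemma \ref{iso} holds with $L=CL_0\log n$.
\end{lemma}

\begin{proof}
Let $X\sim\gamma$, let $\setS$ be any set with $\gamma(\setS)\ge e^{-k^2R^2}$, and write $\E_\setS f=\E[f(X)\mid X\in\setS]$. For $0\le r<1$ let $T_rf(x)=\E f(rx+\sqrt{1-r^2}\,g)$. We claim that if $|f(x)-f(y)|\le b+\lambda\|x-y\|$ for all $x,y$, then
\begin{equation}\label{onescale}
|\E_\setS f-\E_\setS T_rf|\le b+2\lambda kR\sqrt{1-r}.
\end{equation}
The function $\tilde f(x)=\inf_y(f(y)+\lambda\|x-y\|)$ is $\lambda$-Lipschitz and satisfies $0\le f-\tilde f\le b$, so we may assume $b=0$. Write the pair $X$, $X'=rX+\sqrt{1-r^2}\,g$ as $\sqrt{(1+r)/2}\,g_1\pm\sqrt{(1-r)/2}\,g_2$, with $g_1,g_2$ independent standard Gaussian vectors. Given $g_1$, the difference $W=f(X)-f(X')$ is an odd function of $g_2$ with Lipschitz constant $\lambda\sqrt{2(1-r)}$. Gaussian concentration gives $\E e^{\theta W}\le e^{\theta^2\lambda^2(1-r)}$ for all real $\theta$. By Jensen's inequality,
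\[
\theta\,\E[W\mid X\in\setS]\le k^2R^2+\theta^2\lambda^2(1-r),
\]
and optimizing $\theta$ proves (\ref{onescale}).

Now define
\[
F(y)=\min\Big\{n^3,\ \inf\big\{j+n^{13}\|u\|:\ y=x+v_1+\dots+v_j+u,\ x\in\setA,\ j\ge0,\ v_i\in K\big\}\Big\}.
\]
This function is admissible, is $n^{13}$-Lipschitz, and vanishes on $\setA$. Let $r_i=\exp(-2^in^{-32})$, and let $J=O(\log n)$ be the first index with $r_J\le\frac12$. Since $kR\le n^{5/2}$, inequality (\ref{onescale}) gives $|\E_\setS F-\E_\setS T_{r_0}F|\le1$.

For the remaining scales, apply the hypothesis to the admissible function $z\mapsto F(ry+\sqrt{1-r^2}\,z)$. This gives
\[
|T_rF(x)-T_rF(y)|\le L_0+\frac{L_0\|x-y\|}{R\sqrt{1-r^2}}.
\]
Because $T_{r_{i+1}}=T_{r_i}T_{r_i}$, inequality (\ref{onescale}) yields $|\E_\setS T_{r_i}F-\E_\setS T_{r_{i+1}}F|\le3kL_0$. With $f=T_{r_J}F$ and $r=0$ it yields $|\E_\setS T_{r_J}F-\E F(X)|\le4kL_0$. Summing,
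\[
|\E_\setS F-\E F(X)|\le CkL_0\log n.
\]
Take $\setS=\setA$ and then $\setS=\setB$. Some $y\in\setB$ must have $F(y)<kL$, where $L=CL_0\log n$. As $kL\le n^3$, this $y$ has a representation with $j+n^{13}\|u\|<kL$, which gives (\ref{path}).
\end{proof}

\section{Proof of Lemma \ref{iso}}\label{generalApp}

Set
\[
d=\big\lceil\sqrt{\log n/\log\log n}\,\big\rceil,\qquad m=2d+1,\qquad\beta=n^{2/d},\qquad\sigma=2\beta.
\]
Call the law of a finitely supported random vector $v$ \emph{pure} if $Y=v+\sigma g$ satisfies
\begin{equation}\label{poincare}
\Var f(Y)\le2\sigma^2\,\E\|\nabla f(Y)\|^2
\end{equation}
for every smooth $f$ with bounded gradient.

\begin{lemma}[Splitting into pure laws]\label{split}
Every finitely supported law $\nu$ is a finite mixture $\sum_\theta p_\theta\nu_\theta$ of pure laws such that, for every $w$,
\[
\sum_\theta p_\theta\KL(\nu_\theta\|\nu)\le\E_\nu\|v-w\|^2/\sigma^2.
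\]
\end{lemma}

\begin{proof}
For a law $\pi$ on the support of $\nu$, let $H(\pi)$ be its entropy, and let $I(\pi)$ be the mutual information between $v\sim\pi$ and $v+\sigma g$. Among all finite mixtures equal to $\nu$, choose one that maximizes $\sum_\theta p_\theta(H(\nu_\theta)-2I(\nu_\theta))$. A maximizer exists by continuity and Carath\'eodory's theorem, and we discard components of weight zero. Comparison with the trivial mixture gives
\[
\sum_\theta p_\theta\KL(\nu_\theta\|\nu)=H(\nu)-\sum_\theta p_\theta H(\nu_\theta)\le2I(\nu).
\]
Moreover $I(\nu)\le\E_\nu\KL(\mathcal N(v,\sigma^2\mathrm{Id})\,\|\,\mathcal N(w,\sigma^2\mathrm{Id}))=\E_\nu\|v-w\|^2/(2\sigma^2)$. This proves the stated bound.

Fix a component $\pi=\nu_\theta$, and let $v\sim\pi$ and $Y=v+\sigma g$. For a function $h$ with $\E h(v)=0$ and small $t$, split $\pi$ evenly into the laws $(1\pm th)\pi$. The corresponding laws of $Y$ have relative densities $1\pm t\,\E[h(v)\mid Y]$. So, up to $O(t^3)$, the split lowers the average of $H$ by $\frac{t^2}2\E h(v)^2$ and the average of $I$ by $\frac{t^2}2\E(\E[h(v)\mid Y])^2$. Maximality forces
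\[
\E\big(\E[h(v)\mid Y]\big)^2\le\tfrac12\E h(v)^2.
\]
Conditioning on $v$ is the adjoint of conditioning on $Y$, so also $\Var\E[f(Y)\mid v]\le\frac12\Var f(Y)$. By the Gaussian Poincar\'e inequality,
\[
\Var f(Y)=\E\Var[f(Y)\mid v]+\Var\E[f(Y)\mid v]\le\sigma^2\E\|\nabla f(Y)\|^2+\tfrac12\Var f(Y).
\]
This is (\ref{poincare}).
\end{proof}

\begin{lemma}[The mean of a pure law is cheap]\label{cancel}
Suppose a pure law has mean $a$, and $D_s\le B$ on its support, with $B\ge1$. Then
\[
D_{s+12m^3\beta^4}(a)\le60m^3B.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an expansion.} Let $v$ have the given law, and put $Y=v+\sigma g$ and $\kappa=\sqrt2\,\sigma$. Let $\psi(Y)$ be a centered, square-integrable random tensor. For smooth tensor-valued $f$ with bounded gradient, (\ref{poincare}) gives
\[
|\E\ip{\psi}{f(Y)}|\le\kappa\,\|\psi\|_{L^2}\|\nabla f(Y)\|_{L^2}.
\]
By the Riesz representation theorem there is a tensor $\psi'(Y)$, of order one higher, with $\E\ip{\psi}{f(Y)}=\E\ip{\psi'}{\nabla f(Y)}$ for all such $f$ and $\|\psi'\|_{L^2}\le\kappa\|\psi\|_{L^2}$.

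Start from $\psi_0=Y-a$, which has $\|\psi_0\|_{L^2}\le\kappa\sqrt n$ by (\ref{poincare}). Define $c_\ell=\E\psi_{\ell-1}'$ and $\psi_\ell=\psi_{\ell-1}'-c_\ell$. For every smooth $f:\reals^n\to\reals^n$ with bounded derivatives we obtain
\begin{equation}\label{stein}
\E\ip{Y-a}{f(Y)}=\sum_{\ell=1}^{2d}\ip{c_\ell}{\E\nabla^\ell f(Y)}+\E\ip{\psi_{2d}}{\nabla^{2d}f(Y)},\qquad\|\psi_{2d}\|_{L^2}\le\kappa^m\sqrt n.
\end{equation}

\emph{Step 2: the weights.} For $-d\le j\le d$, let $t_j(z)$ solve
\[
t_j(0)=j,\qquad t_j'=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.
\]
Put $\delta=1/(20d)$. As long as all $|t_i-i|\le\delta$, we have $|t_i|\le(1+\delta)\max(|i|,1)$ and $|t_i-t_j|\ge(1-2\delta)|i-j|$. Hence
\[
|t_j'|\le\Big(\frac{1+\delta}{1-2\delta}\Big)^{2d}\frac{(d!)^2}{(d+j)!\,(d-j)!}<2.
\]
The solution therefore exists for $0\le z\le1/(40d)$, with $|t_j'|\le2$ and $|t_j|\le m$. The numbers $t_j'$ are the Lagrange weights for evaluating a polynomial of degree at most $2d$ at zero from its values at the nodes $t_j$. Thus
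\begin{equation}\label{lagrange}
\sum_jt_j'=1,\qquad\sum_jt_j'\,t_j^\ell=0\quad(1\le\ell\le2d).
\end{equation}
In particular $\sum_jt_j(z)=z$, and $p=\sum_jt_j(z)^2$ is constant, with $p\le m^3$.

\emph{Step 3: cancellation.} Let $Y_j=v_j+\sigma g_j$ be independent copies of $Y$, and put $\tau=m^3\kappa^2\beta^2$. For admissible $F$, define
\[
S_z=\sum_jt_j(z)(Y_j-a),\qquad\Psi(z)=\E F_{s+\tau}(S_z).
\]
Then $\Psi'(z)=\sum_jt_j'\,\E\ip{Y_j-a}{\nabla F_{s+\tau}(S_z)}$. Apply (\ref{stein}) to the $j$th term, conditionally on the other copies. The contribution of order $\ell$ is
\[
t_j'\,t_j^\ell\,\ip{c_\ell}{\E\nabla^{\ell+1}F_{s+\tau}(S_z)}.
\]
The inner product does not depend on $j$, so these contributions sum to zero by (\ref{lagrange}). Only the remainders survive, and (\ref{deriv}) gives
\[
|\Psi'(z)|\le2m\cdot m^{2d}\cdot\kappa^m\sqrt n\cdot n^3m^{m/2}\tau^{-m/2}=2n^{7/2}\beta^{-m}\le1.
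\]
Integrating out the $g_j$ gives
\[
\Psi(z)=\E F_{s'}\Big(\sum_jt_j(z)v_j-za\Big),\qquad s'=s+\tau+\sigma^2p\le s+12m^3\beta^4.
\]
By (\ref{scale}), $|\Psi(z)-F_{s'}(-za)|\le m^2B$. Hence $|F_{s'}(-za)-F_{s'}(0)|\le2m^2B+1$ for $0\le z\le1/(40d)$. Reflecting $F$ covers negative $z$. Finally, (\ref{scale}) gives $D_{s'}(a)\le40d(2m^2B+1)\le60m^3B$.
\end{proof}

We can now prove Lemma \ref{iso}. Fix $\|w\|\le R$ and take $v\in K$ satisfying (\ref{subg}). Replace $v$ by its conditional mean on a finite partition of $K$ into sets of diameter at most $n^{-3}$. The resulting law $\nu^0$ is finitely supported and still satisfies (\ref{subg}), by Jensen's inequality. On its support $D_1\le2$.

Given $\nu^i$, split it by Lemma \ref{split}. Let $\nu^{i+1}$ put mass $p_\theta$ on the mean $a_\theta$ of the component $\nu_\theta$. Jensen's inequality again preserves (\ref{subg}). The variational formula for relative entropy, with (\ref{subg}), gives
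\[
\ip{u}{a_\theta-w}\le\KL(\nu_\theta\|\nu^i)+\log2+\|u\|^2/2.
\]
Take $u=a_\theta-w$ and average over $\theta$. With $V_i=\E_{\nu^i}\|v-w\|^2$, we get
\[
V_{i+1}\le\frac{2V_i}{\sigma^2}+2\log2=\frac{V_i}{2\beta^2}+2\log2.
\]
Since $V_0\le4n^3$ and $\beta^{2d}=n^4$, it follows that $V_d\le4$. Some atom $a$ of $\nu^d$ thus has $\|a-w\|\le2$. Applying Lemma \ref{cancel} at each of the $d$ levels shows that
\[
D_s(a)\le B,\qquad\text{where }s=1+12dm^3\beta^4,\quad B=2(60m^3)^d.
\]
Let $\Delta(r)=\sup_{\|w\|\le r}D_s(w)$. For $r\le R$, scaling $w$ and $a$ by $r/R$ gives
\[
\Delta(r)\le B+\Delta(2r/R)\le B+\Delta(r/2).
\]
Since $\Delta(n^{-3})\le1$, we have $\Delta(R)\le CB\log n$. By (\ref{scale}),
\[
D_1(w)\le C\sqrt s\,B(\log n)\,(1+\|w\|/R)\qquad\text{for all }w.
\]
The logarithm of the prefactor is $O(d\log d+(\log n)/d)=O(\sqrt{\log n\log\log n})$. Lemma \ref{reduction} completes the proof. \qed

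\section{Proof of Lemma \ref{solidIso}}\label{solidApp}

Let $K$ be solid and pass convex tests. Fix $w\ge0$ with $\|w\|=R$.

\begin{lemma}[Nonnegative imitation]\label{positive}
Some random vector $v\in K$ with $v\ge0$ satisfies $\E\ip wv\ge R^2/2$ and
\begin{equation}\label{onesided}
\E e^{\ip{u}{v-w}}\le7e^{\|u\|^2/2}\qquad\text{for all }u\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi$ be $R^2/8$ times a finite convex combination of the functions $\exp(\ip{u}{x-w}-\|u\|^2/2)$ with $u\ge0$. Then $\E\phi(w+g)=R^2/8$. Let $\mathcal L$ be the convex set of pairs $(u,b)$ with $u\ge0$ and $\ip ux-b\le\phi(x)$ for all $x$. Since $\phi$ is convex and increasing, it is the supremum of these affine functions. Define
\[
\tilde\phi(x)=\sup_{(u,b)\in\mathcal L}\big(\ip{u\wedge w}{x}-b\big).
\]
This function is convex. It is finite because $b\ge-\phi(0)$, and nonnegative because $(0,0)\in\mathcal L$.

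The Sudakov--Fernique inequality says that, of two Gaussian processes with the same mean function, the one whose increments have smaller variances has the smaller expected supremum \citep{vitale}. The map $u\mapsto u\wedge w$ is a Euclidean contraction, so
\[
\E\tilde\phi(w+g)\le\E\sup_{\mathcal L}\big(\ip{u\wedge w}{g}+\ip uw-b\big)\le\E\phi(w+g)=R^2/8.
\]
Apply (\ref{test}) to $\tilde\phi(x)+|\ip{w}{x-w}|$. At some $z\in K$ this function is at most $R^2/4+2R\le R^2/2$. Hence $\ip wz-\tilde\phi(z)\ge R^2/2$. For every $(u,b)\in\mathcal L$, this gives
\[
\max_{0\le v\le|z|}\big(\ip{w-u}{v}+b\big)=\ip{(w-u)_+}{|z|}+b\ge\ip{(w-u)_+}{z}+b\ge R^2/2.
\]
By the minimax theorem, a single $v$ with $0\le v\le|z|$ has $\ip wv-\phi(v)\ge R^2/2$. It lies in $K$ because $K$ is solid.

A second use of the minimax theorem, over all $\phi$ as above, gives a random nonnegative $v\in K$ with
\[
\tfrac18R^2\,\E e^{\ip{u}{v-w}-\|u\|^2/2}\le\E\ip wv-R^2/2\qquad\text{for all }u\ge0.
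\]
In particular $\E\ip wv\ge R^2/2$. Write $\E\ip wv=R^2+yR$. The expectation on the left is then at most $4+8y/R\le4+y_+$. Taking $u=w/R$ and using Jensen's inequality gives $e^{y-1/2}\le4+y_+$. Thus $y\le3$, which proves (\ref{onesided}).
\end{proof}

\begin{lemma}[Small overlaps]\label{overlap}
Let $v,v'$ be independent copies of the vector in Lemma \ref{positive}. Then $\E e^{\lambda\ip{v}{v'}}\le e^{6\lambda R^2}$ for $0\le\lambda\le1/(12\log n)$.
\end{lemma}

\begin{proof}
Suppose a law $\pi$ has density at most $h$ with respect to the law of $v$. Put $u=(\E_\pi v-w)_+$. Jensen's inequality and (\ref{onesided}) give $\|u\|^2\le\log(7h)+\|u\|^2/2$. Since $0\le\E_\pi v\le w+u$,
\begin{equation}\label{tilt}
\|\E_\pi v\|^2\le2R^2+4\log(7h)\le3R^2+4\log h.
\end{equation}
For $I=(i_1,\dots,i_\ell)\in[n]^\ell$, write $v^I=v_{i_1}\cdots v_{i_\ell}$. Let
\[
M_\ell=\E\ip{v}{v'}^\ell=\sum_I(\E v^I)^2.
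\]
Jensen's inequality gives $M_\ell\ge\|\E v\|^{2\ell}\ge1$. Discard the $I$ with $\E v^I=0$, and put $p_I=(\E v^I)^2/M_\ell$. Because $v\ge0$, the ratio $v^I/\E v^I$ is the density of a law $\pi_I$. This density is at most $n^\ell/\sqrt{p_I}$. By (\ref{tilt}),
\[
\frac{M_{\ell+1}}{M_\ell}=\sum_Ip_I\|\E_{\pi_I}v\|^2\le3R^2+4\ell\log n+2\sum_Ip_I\log\frac1{p_I}\le3R^2+6\ell\log n.
\]
The binomial series now gives
\[
\sum_{\ell\ge0}\frac{\lambda^\ell M_\ell}{\ell!}\le(1-6\lambda\log n)^{-R^2/(2\log n)}\le e^{6\lambda R^2}.\qedhere
\]
\end{proof}

Let $0\le t\le(12\log n)^{-1/2}$. The density of $g+tv$ with respect to $\gamma$ has second moment $\E e^{t^2\ip{v}{v'}}$. By Jensen's inequality and Lemma \ref{overlap}, its relative entropy is at most $6t^2R^2$. Any law $\pi$ can be coupled with $\gamma$ at mean squared distance at most $2\KL(\pi\|\gamma)$ \citep{talagrand96}. So there is a pair $(\tilde g,Z)$ with $\tilde g\sim\gamma$, with $\tilde g+Z$ distributed as $g+tv$, and with $\E\|Z\|^2\le12t^2R^2$. Necessarily $\E Z=t\,\E v$. For $x=24tw$ we obtain
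\[
\E\|x-Z\|^2\le(576-24+12)\,t^2R^2=\tfrac{47}{48}\|x\|^2.
\]
For admissible $F$, we have $F_{s+1}(x)=\E F_s(\tilde g+x)$, while $F_{s+1}(0)$ is within 1 of $\E F_{s+1}(tv)=\E F_s(\tilde g+Z)$. Hence
\begin{equation}\label{contract}
|F_{s+1}(x)-F_{s+1}(0)|\le1+\E D_s(x-Z).
\end{equation}
Since $K$ is invariant under sign changes of the coordinates, such a $Z$ exists for every $x$ with $\|x\|\le r$, where $r=24R/\sqrt{12\log n}$.

We show by induction on the integer $s\ge1$ that, for all $x$,
\[
D_s(x)\le s+B_s\|x\|^2/r^2,\qquad\text{where }B_1=n^6r^2,\quad B_{s+1}=\tfrac{47}{48}B_s+s+1.
\]
The case $s=1$ follows from $D_1(x)\le n^3\|x\|$. For $\|x\|\le r$, inequality (\ref{contract}) gives $D_{s+1}(x)\le s+1+\frac{47}{48}B_s\|x\|^2/r^2$. For larger $x$, split it into $\lceil\|x\|/r\rceil\le1+\|x\|^2/r^2$ equal parts and use subadditivity. This completes the induction.

We have $B_s\le(47/48)^{s-1}B_1+48s$. So for some $s\le C\log n$, the bound $D_s\le C\log n$ holds on the ball of radius $r$. By (\ref{scale}),
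\[
D_1(x)\le C(\log n)\big(1+\sqrt s\,\|x\|/r\big)\le C(\log n)^2(1+\|x\|/R).
\]
Lemma \ref{reduction} completes the proof. \qed

\section{Proof of Theorem \ref{cubeThm}}\label{cubeApp}

\emph{Step 1: the step set.} Put $\delta=n^{-3}$. Let $\psi(v)_i=0$ if $v_i=0$, and otherwise let $\psi(v)_i$ be $|v_i|$ clipped to $[\delta,2]$. Define
\[
K=\{v\in[-n,n]^n:N(\psi(v))\le11\Lambda\}.
\]
This set is solid. It is closed because $v^{(l)}\to v$ implies $\psi(v^{(l)})\wedge\psi(v)\to\psi(v)$, and $N$ is pixelwise and lower semicontinuous.

\emph{Step 2: $K$ passes convex tests.} Fix $\phi$ and $w$ as in (\ref{test}). Let $P=\{i:|w_i|>1/6\}$, so that $|P|\le36R^2=\log U$. The box $\{x\in\Omega:x_i\ge1/5\text{ for }i\in P\}$ has measure $(2/5)^{|P|}\ge1/U$. Hence $N(\frac15\mathbf 1_P)\le\Lambda$ and $N(2\cdot\mathbf 1_P)\le10\Lambda$.

Let $w'$ be $w$ with the coordinates in $P$ set to zero. Let $X$ have density $\prod_i(1+6w_i'x_i)$ with respect to $\mu$. The second moment of this density is at most $e^{12R^2}=U^{1/3}$. By Cauchy--Schwarz, every Borel set $\setQ\subset\Omega$ satisfies
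\begin{equation}\label{change}
\Pr[X\in\setQ]\ge\tfrac13\quad\Longrightarrow\quad\mu(\setQ)\ge\tfrac19U^{-1/3}\ge1/U.
\end{equation}
The coordinates of $X/2-w'$ are independent, centered, and bounded by $\frac23<\sqrt{2/\pi}$. Each is therefore a conditional expectation of a symmetric variable with values $\pm\sqrt{2/\pi}$. Such a variable is in turn the conditional expectation of a standard Gaussian given its sign. Jensen's inequality gives $\E\phi(w-w'+X/2)\le\E\phi(w+g)$. So, with probability at least $\frac12$, $X$ lies in the compact convex set
\[
\setQ=\{x\in\Omega:\phi(w-w'+x/2)\le2\E\phi(w+g)\}.
\]
Let $\setQ^-=\{x:x\pm n\delta e_i\in\setQ\text{ for all }i\}$, where the $e_i$ are the coordinate vectors. Each line meets $\setQ$ in an interval, and each $X_i$ has Lebesgue density at most 1. Therefore $\Pr[X\in\setQ^-]\ge\frac12-2n^2\delta\ge\frac13$. By (\ref{change}), the compact convex set $\setQ^-$ contains a point of cost at most $\Lambda$.

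Set to zero all coordinates of this point that are smaller than $\delta$ in absolute value. This moves it by at most $n\delta$ in the $\ell_1$-norm, so the result $z$ lies in $\setQ$, and $N(z)\le\Lambda$. The vector $v=w-w'+z/2$ satisfies $\psi(v)\le2\cdot\mathbf 1_P+|z|$. Thus $v\in K$, and (\ref{test}) holds.

\emph{Step 3: a random grid.} Let $\setB=\{\setC\ne c\}$, and let $\setS$ be the set of points with no $\epsilon$-adversarial example. The set $\setS$ is measurable because its complement is analytic. It suffices to show $\mu(\setS)\le U^{-k^2}$. Suppose otherwise, so that in particular $\mu(\setS)>e^{-n^3}$.

Divide $[-1,1]$ into $q=n^4$ equal intervals. For each pixel and each interval, choose an independent uniform value in that interval. These values form a product grid with one uniformly distributed point in each of the $q^n$ cells. For a set $\setA$, let $\setA^\#$ be the union of the cells whose grid point lies in $\setA$. Then $\E\mu(\setA^\#)=\mu(\setA)$.

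We use the following bound of \citet{gavinsky}. Consider an average of indicator functions of independent variables, in which each variable affects at most a $1/q$ fraction of the indicators. The average falls at least $t$ below its mean with probability at most $e^{-2t^2q}$. Thus $\Pr[\mu(\setB^\#)\le\frac14]\le e^{-q/8}$. On the other hand,
\[
\Pr[\mu(\setS^\#)\ge\mu(\setS)/2]\ge\mu(\setS)/2>e^{-q/8}.
\]
We may therefore fix a grid with $\mu(\setB^\#)\ge\frac14$ and $\mu(\setS^\#)\ge\frac12U^{-k^2}$. Let $\setB'$ consist of the points of $\setB^\#$ whose coordinates are all at least $n^{-10}$ from the interval endpoints. Then $\mu(\setB')\ge\frac14(1-qn^{-10})^n\ge\frac18$.

\emph{Step 4: transfer.} Let $\Phi$ be the Gaussian distribution function, and let $\varphi$ apply $2\Phi-1$ to each coordinate. It maps $\gamma$ to $\mu$ and is 1-Lipschitz in each coordinate. Apply Lemma \ref{solidIso} to $\varphi^{-1}(\setS^\#)$ and $\varphi^{-1}(\setB')$, with $7k$ in place of $k$, and map the resulting points back by $\varphi$. We obtain $x\in\setS^\#$ and $y\in\setB'$ with
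\[
|y_i-x_i|<b_i+n^{-10}\text{ for all }i,\qquad b=\psi(v_1)+\dots+\psi(v_j),
\]
where $v_1,\dots,v_j\in K$ and $j\le Ck\log^3n$. Let $\hat x\in\setS$ and $\hat y\in\setB$ be the grid points in the cells of $x$ and $y$.

If $b_i=0$, then $x_i$ and $y_i$ lie in the same interval, so $\hat x_i=\hat y_i$. Otherwise $b_i\ge\delta\ge n^{-10}+4/q$, so $|\hat y_i-\hat x_i|\le2b_i$. Therefore $N(\hat y-\hat x)\le N(2b)\le22j\Lambda$. For a suitable constant in the definition of $\epsilon$, this contradicts $\hat x\in\setS$. \qed

\section{Proofs of Corollaries \ref{masks} and \ref{dictionary}}\label{exampleApp}

\emph{Masks.} The box $\{x\in\Omega:x_1\ge\frac12\}$ shows that $\Lambda\ge1$. Since $N$ is integer valued, it suffices to prove $\Lambda>j$ for every integer $j\ge1$ with $js\le n/4$ and $24j^2s\log M\le R^2n$.

Take $X$ as in Appendix \ref{cubeApp}, with every $w_i'=R/\sqrt n\le1/6$. Each $X_i$ has mean $2R/\sqrt n$. By Hoeffding's inequality, $\sum_iX_i\ge\frac32R\sqrt n$ with probability at least $\frac34$. For a union $T$ of $j$ masks, the same inequality shows that $\sum_{i\in T}X_i>R\sqrt n$ has probability at most $e^{-R^2n/(8js)}\le M^{-3j}$. There are at most $M^j$ such unions. So, with probability at least $\frac12$, $X$ lies in
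\[
\setQ=\Big\{x\in\Omega:\sum_{i\notin T}x_i\ge\tfrac12R\sqrt n\ \text{ for every union $T$ of $j$ masks}\Big\}.
\]
By (\ref{change}), $\mu(\setQ)\ge1/U$. No element of $\setQ$ is supported on $j$ masks, so $\Lambda>j$. \qed

\medskip\noindent
\emph{Dictionaries.} There is a unit vector $e$ with $|\ip ed|\le r$ for all $d\in\mathcal D$. The set $\{x:\ip ex\ge R,\ \|x\|\le3\sqrt n\}$ contains $Re+g$ with probability more than $\frac14$. As in the proof of Theorem \ref{sphereThm}, its Gaussian measure exceeds $1/U$. Hence the cap $\{x\in\Omega:\ip ex\ge R/(3\sqrt n)\}$ has measure at least $1/U$. Every point in the convex hull of this cap costs at least $R/(3r)$, which proves the lower bound.

For the upper bound we use the Gram--Schmidt walk \citep{bansal}. Given finitely many vectors $d_i$ of norm at most 1 and numbers $p_i\in[0,1]$, it produces random $\xi_i\in\{0,1\}$ with $\E\xi_i=p_i$ and
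\[
\E\exp\Big\langle u,\sum_i(\xi_i-p_i)d_i\Big\rangle\le e^{5\|u\|^2}\qquad\text{for all }u.
\]
For $\|w\|\le R$, write $4w=\sum_ip_id_i$ with $d_i\in\mathcal D$ (repetitions allowed), $p_i\in[0,1]$ and $\sum_ip_i\le4R/r$. The vector $v=\frac14\sum_i\xi_id_i$ satisfies (\ref{subg}) with 1 in place of 2. With probability at least $\frac12$, we have both $\sum_i\xi_i\le12R/r$ and $v\in[-n,n]^n$. Conditioning on this event shows that
\[
K=\{v\in[-n,n]^n:N(v/\sqrt n)\le12R/r\}
\]
imitates shifts. The second paragraph of the proof of Theorem \ref{sphereThm} applies to this $K$, with each rescaled step costing at most $24R/r$. \qed

\end{document}
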